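# How Far Must a Label Travel? Sharp Limits on Message Passing for Boosted Smoothing on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted smoothing trains a tabular model end to end through the graph smoother $(I+\lambda L)^{-1}$. Its convergence guarantees leave open how much propagation training really needs. We answer this question for message-passing methods with unrestricted messages and local computation. Let $\kappa=\|I+\lambda L\|_2$, and let $\varepsilon\le1$ be the ridge penalty. The smoother reaches about $\sqrt\kappa$ hops, but we show that the worst-case reach of the trained model is

$$\xi=\min\{\kappa^{3/4},\ \sqrt\kappa\,\varepsilon^{-1/8}\}.$$

On every weighted graph, for every labeled set and every nonnegative convex loss with 2-Lipschitz gradient, the influence of a label decays exponentially on the scale $\xi$. Hence $\xi$ rounds, times a logarithmic factor, suffice for training. For the squared loss with large $\kappa$ and small $\varepsilon$, we construct planar graphs of maximum degree three on which relative error $\delta$ requires $\Omega(\xi\log(1/\delta))$ rounds. Without a ridge, consider outputs whose norm is comparable to that of the smallest interpolant. For $\sqrt\kappa\lesssim T\lesssim\kappa^{3/4}$, their optimal squared loss after $T$ rounds is of order $(\sqrt\kappa/T)^8$, up to logarithms. In this model the known inverse-square rate can thus be raised to the eighth power, and no further.

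## 1 Introduction

*Boosted smoothing* adapts gradient boosting to data whose rows are the nodes of a graph. A base model predicts each node from its own features, and these predictions are then averaged along edges. The EBBS algorithm of Chen et al. (2022) trains the base model through this averaging. With $t$ boosting iterations and $k$ propagation steps in each, its loss gap is $O(1/t^2+e^{-ck})$, and a ridge penalty makes the first term geometric.

These guarantees spend about $kt$ rounds of propagation. It is natural to suspect that most of them are wasted. Applying the smoother takes only about $\sqrt\kappa$ rounds, where $\kappa$ is its condition number, so perhaps training needs no more. It is equally natural to suspect that the inner and outer costs must multiply, as they do in nested methods for bilevel problems.

We show that neither suspicion is right. Labeled nodes at bottlenecks can relay a signal, so that a label affects test predictions $\kappa^{3/4}$ hops away. No graph does worse than this, and a ridge penalty $\varepsilon$ caps the distance at $\sqrt\kappa\,\varepsilon^{-1/8}$. The lower bound comes from an explicit family of graphs. The upper bound rests on a smoothed distance function that exists on every graph, with no assumption on degree, growth or curvature.

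These results concern the number of communication rounds. Equivalently, they give the depth that a graph network of unlimited width needs in order to reproduce the trained predictor. They do not bound arithmetic cost.

## 2 Background

Consider a connected undirected graph with $n$ nodes, edge set $\mathcal E$, nonnegative weights $a_{ij}$ and Laplacian $L$. Distances count hops. The nodes in $\mathcal L$ carry labels $y_i$, and the rest form the test set $\mathcal U$. Put

$$H=I+\lambda L,\qquad P=H^{-1},\qquad \kappa=\|H\|_2 .$$

For $u\in\mathbb R^{n\times q}$, we write $|u_i|$ for the Euclidean norm of row $i$ and $\|u\|$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ means equality up to such constants.

### 2.1 Boosted Smoothing

Let $f\in\mathbb R^{n\times q}$ collect the base predictions at all nodes. The ideal EBBS loss and its penalized version are

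$$\ell(f)=\sum_{i\in\mathcal L}\mathcal D\big((Pf)_i,y_i\big),\qquad J(f)=\ell(f)+\varepsilon\|f\|^2 .$$

We always evaluate these with the exact smoother $P$. Call $\mathcal D$ *admissible* if it is nonnegative, and convex with 2-Lipschitz gradient in its first argument. Squared error and softmax cross-entropy both qualify.

The analysis of EBBS assumes that the weak learners have minimal cosine angle $\Gamma>0$ (Lu & Mazumder, 2020). They then span all prediction vectors, so we minimize over all $f$.

For $0<\varepsilon\le1$, let $f^*$ minimize $J$ and put $z^*=Pf^*$. For the squared loss we also allow $\varepsilon=0$, in which case $f^*$ is the solution of $\ell(f)=0$ of least norm. In both cases the solution is characterized by

$$Hz^*=f^*,\qquad (Hf^*)_i=0\ \ (i\in\mathcal U),\qquad 2\varepsilon(Hf^*)_i=-\nabla\mathcal D(z_i^*,y_i)\ \ (i\in\mathcal L). \tag{1}$$

### 2.2 Prior Bounds on Propagation

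Even with exact weak learners, the guarantees of Chen et al. (2022) use $\tilde O(\kappa/\varepsilon)$ rounds for the penalized problem. Accelerating both levels, as in the bilevel methods of Ji & Liang (2023), gives $\tilde O(\sqrt{\kappa/\varepsilon})$.

Alternatively, one can solve for $z=Pf$. The penalty becomes $\varepsilon\|Hz\|^2$, an iterated Laplacian regularizer of the kind studied by Zhou & Belkin (2011). For the squared loss, diagonal scaling gives a sparse system with condition number at most $\kappa^2$. The polynomial approximation argument of Demko et al. (1984) then gives $\tilde O(\kappa)$ rounds. Shin et al. (2022) extend this type of decay estimate to nonlinear programs on graphs, with rates governed by condition numbers.

The closest work is by Ward et al. (2020). They prove exponential decay for interpolating splines of the squared graph Laplacian. Their rate depends on the density of the labeled set and on an assumed local inequality, whereas ours is uniform over all labeled sets.

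Lower bounds from limited receptive fields are standard (Scaman et al., 2017; Loukas, 2020; Ravi, 2026). On a path they show that applying $P$ takes order $\sqrt\kappa$ rounds. We know of no earlier lower bound that separates training this model from applying it.

## 3 Local Training and Its Hardest Graphs

This section describes the model of computation, the method behind our upper bounds, and the graphs behind our lower bounds.

### 3.1 Training on Balls

A *$T$-round method* is any rule whose output at a node depends on the labels only through those within distance $T$ of that node. It may know the whole graph, the features and the set $\mathcal L$. With exact weak learners and prescribed step sizes, EBBS is such a method with $T=O(kt)$, with or without momentum.

In the *ball method*, each node $v$ solves the training problem on the subgraph induced by its ball of radius $T$. It keeps only its own values, which we call $\hat f_v$ and $\hat z_v$. This is the familiar idea of overlapping decomposition (see Shin et al., 2022). Our contribution is to determine how large the balls must be.

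### 3.2 Necklace Graphs

Let $R\ge1$ and $s$ be powers of two, with $s$ at least a large absolute constant $s_0$. Suppose that

$$\mu=Rs^4,\qquad 16R\mu\le\lambda\le64R\mu. \tag{2}$$

A *half cell* consists of four pieces joined in series:

1. A complete binary tree with $R$ leaves. These leaves are the only labeled nodes.
2. A path of $R$ edges starting at its root, called the *neck*.
3. A complete binary tree with $s^3$ leaves, rooted at the other end of the neck.
4. A path of $Rs$ edges from each of those $s^3$ leaves.

A *cell* consists of two mirror-image half cells, glued at the free ends of the last paths. Its $s^3$ parallel paths form its *bundle*.

The *necklace* is a cycle of $2K$ cells, in which consecutive cells share their $R$ labeled leaves. We call these shared sets *junctions* and index them by $j\in\mathbb Z_{2K}$. Cell $j$ lies between junctions $j$ and $j+1$. The graph is unweighted and planar, with maximum degree three. Thus $1+3\lambda\le\kappa\le1+6\lambda$.

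For intuition, think of bundle $j$ as carrying a single prediction $x_j$. A zero label between two bundles pushes their predictions toward opposite values. When $\varepsilon\le s^{-8}$, the objective behaves like a multiple of

$$\sum_j\big[x_j^2+s^4(x_j+x_{j+1})^2\big].$$

A disturbance therefore alternates in sign and survives for $s^2$ cells. This is about $Rs^3\asymp s\sqrt\kappa$ hops. Since $R\ge1$, condition (2) allows $s$ up to order $\kappa^{1/4}$.

## 4 Round Complexity of Boosted Smoothing

Throughout, let $\xi=\min\{\kappa^{3/4},\sqrt\kappa\,\varepsilon^{-1/8}\}$, with $\xi=\kappa^{3/4}$ when $\varepsilon=0$. All proofs are in the supplementary materials.

**Theorem 1.** *Consider the squared loss with scalar labels. Let $\lambda\ge C$, $0\le\varepsilon\le c$ and $T\ge0$. There is a necklace with $n\le C\kappa^{3/4}(T+\xi)$ nodes, and a labeling $y\ne0$, with the following properties.*

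*(a) For every $T$-round method with output $\hat f$, one of the labelings $\pm y$ gives*

$$\|\hat f-f^*\|^2\ge c\,e^{-CT/\xi}\|f^*\|^2\qquad\text{and}\qquad J(\hat f)-J(f^*)\ge c\,e^{-CT/\xi}J(f^*).$$

*(b) For every $T$-round method with output $\hat z$, one of the labelings $\pm y$ gives*

$$\sum_{i\in\mathcal U}|\hat z_i-z_i^*|^2\ge c\,e^{-CT/\xi}\|z^*\|^2 .$$

The next result shows that no graph, labeled set or admissible loss has a longer reach.

**Theorem 2.** *Consider any graph, labeled set and admissible loss, with $0<\varepsilon\le1$. Put $G^2=J(0)/\varepsilon$. At every node $v$, the ball method of radius $T$ satisfies*

$$|\hat f_v-f_v^*|^2+|\hat z_v-z_v^*|^2\le400\,\kappa^2G^2\,e^{-T/(120\xi)}. \tag{3}$$

*Suppose instead that the labels are changed on a set $\mathcal A$, and let $G$ be the larger of its two values. Then the right side of (3) bounds the total squared change of $(f^*,z^*)$ at distance at least $T$ from $\mathcal A$.*

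*For the squared loss, both statements also hold for all $0\le\varepsilon\le1$ with $G=\kappa\|y\|$.*

**Corollary 1.** *For the squared loss and $0<\delta\le1/2$, the error bound $\|\hat f-f^*\|\le\delta\|f^*\|$ is attainable in $O(\xi\log(n\kappa/\delta))$ rounds. Suppose further that $\kappa\ge C$, $\varepsilon\le c$ and $\delta\le1/\kappa$. Over instances with $\|H\|_2\le\kappa$ and $n\le\delta^{-2}$, the optimal worst-case number of rounds is then $\Theta(\xi\log(1/\delta))$.*

We next turn to the unpenalized loss, for which Chen et al. (2022) prove the rate $1/t^2$. Here the size of the output must be controlled. Extending $y$ by zero and taking $f=Hy$ gives zero loss in one round, but it predicts zero at every test node. We therefore require a norm comparable to $\|f^*\|$, as gradient descent from zero maintains.

**Theorem 3.** *Consider the squared loss, and let $f^*$ be the interpolant of least norm.*

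*(a) On every graph and for $1\le T\le\kappa^{3/4}$, some $T$-round method achieves, for all labels,*

$$\|\hat f\|\le2\|f^*\|,\qquad \ell(\hat f)\le C\Big(\frac{\sqrt\kappa\,\log(2n\kappa)}{T}\Big)^8\|f^*\|^2 .$$

*(b) For every $B\ge1$ there is $c_B>0$ such that the following holds whenever $\sqrt\lambda\le T\le c_B\lambda^{3/4}$. There is a necklace with labels $y\neq0$ on which every $T$-round method satisfies, for one of $\pm y$,*

$$\|\hat f\|>B\|f^*\|\qquad\text{or}\qquad \ell(\hat f)\ge c_B\Big(\frac{\sqrt\kappa}{T}\Big)^8\|f^*\|^2 .$$

Table 1 compares these results with the earlier bounds.

| | Rounds with ridge $\varepsilon$ | $\ell/\Vert f^*\Vert^2$ after $T$ rounds, no ridge |
|---|---|---|
| EBBS analysis | $\kappa/\varepsilon$ | $(\kappa/T)^2$ |
| Standard acceleration (Section 2.2) | $\min\{\kappa,\ \sqrt\kappa\,\varepsilon^{-1/2}\}$ | $(\sqrt\kappa/T)^2$ |
| This paper, upper and lower bounds | $\min\{\kappa^{3/4},\ \sqrt\kappa\,\varepsilon^{-1/8}\}$ | $(\sqrt\kappa/T)^8$ |

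*Table 1: Worst-case bounds for the squared loss, omitting logarithms. The last column assumes the norm condition and the range of $T$ in Theorem 3.*

**Remark 1.** The lower bounds also hold for any method whose output vanishes beyond distance $T$ from the nonzero labels. This covers EBBS with exact weak learners and global line searches. Shallow trees can share values between distant nodes, which lies outside our model. However, any guarantee that assumes only a lower bound on $\Gamma$ must cover exact learners, and so it is subject to Theorems 1 and 3(b).

**Remark 2.** The upper bounds yield a boosted ensemble with no further propagation. For scalar labels, run ordinary least-squares boosting on the targets $\hat f_i$ at all $n$ nodes. Each step multiplies the squared residual by at most $1-\Gamma^2$. After $t$ steps, the loss bound of Theorem 3(a) holds for the ensemble with an added term $8(1-\Gamma^2)^t\|f^*\|^2$.

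## 5 Discussion

End-to-end training can enlarge the receptive field of a graph smoother by a factor of $\min\{\kappa^{1/4},\varepsilon^{-1/8}\}$, and by no more. A subgraph that is wide enough for inference can therefore be too narrow for training, even when the graph is planar and has degree three. The small exponent of $\varepsilon$ also shows that a mild ridge removes most of this effect.

Two questions remain open here. We do not know whether the same number of rounds is attainable with short messages. We also do not know whether the factor $\log n$ is needed in Corollary 1 and Theorem 3(a). It arises only from summing (3) over the nodes.

## References

- S. Andres and M. T. Barlow. Energy inequalities for cutoff functions and some applications. arXiv:1202.0722, 2012.
- D. Bianchi and A. G. Setti. Laplacian cut-offs, porous and fast diffusion on manifolds and other applications. arXiv:1607.06008, 2016.
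- J. Chen, J. Mueller, V. N. Ioannidis, S. Adeshina, Y. Wang, T. Goldstein and D. Wipf. Does your graph need a confidence boost? Convergent boosted smoothing on graphs with tabular node features. *ICLR*, 2022.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
- S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
- B. Güneysu. Sequences of Laplacian cut-off functions. arXiv:1401.4036, 2014.
- K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR* 24, 2023.
- M. Keller and F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737, 2021.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.* 30, 2020.
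- N. Ravi. What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement. arXiv:2612.00581, 2026.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- S. Shin, M. Anitescu and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32, 2022.
- J. P. Ward, F. J. Narcowich and J. D. Ward. Interpolating splines on graphs for data science applications. arXiv:1806.10695, version of 2020.
- X. Zhou and M. Belkin. Semi-supervised learning by higher order regularization. *AISTATS*, 2011.

# Supplementary Materials

## S1 Technical Details Regarding the Lower Bound

### S1.1 A Single Cell

A *layer* is the set of nodes of a cell at a given distance from its left junction. Both $H$ and $P$ preserve the functions that are constant on layers, and the functions constructed below are all of this kind.

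Suppose that $\nu_k$ edges join layers $k$ and $k+1$. This step has *resistance* $1/\nu_k$, and a function $u$ sends the *current* $\lambda\nu_k(u_k-u_{k+1})$ through it. The equation $Hu=0$ on a layer says that the current drops there by the sum of $u$ over the layer.

A half cell has at most $3R+2s^3+\mu\le2\mu$ nodes. Its total resistance is at most $2+R+R/s^2\le4R$. A bundle has at least $2\mu$ nodes, and a cell has length at least $2Rs$.

Let $h_\pm$ solve $Hh_\pm=0$ on the unlabeled nodes of a cell, with value $1$ on the left junction and $\pm1$ on the right. Under reflection, $h_+$ is even and $h_-$ is odd. Counting junction nodes with weight $1/2$, define

$$m_\pm=\sum_{i\in\text{cell}}h_\pm(i)^2,\qquad \Lambda_\pm=m_\pm+\lambda\sum_{\text{edges }\{i,j\}\text{ of the cell}}\big(h_\pm(i)-h_\pm(j)\big)^2 .$$

Each $h_\pm$ minimizes the second expression among functions with its boundary values.

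**Lemma 1.** *We have*

$$\mu/2\le m_+\le\Lambda_+\le4\mu,\qquad R\le m_-\le CR,\qquad 8\mu\le\Lambda_-\le130\mu .$$

*Moreover $1/2\le h_+\le1$ everywhere, and $h_+\le1-1/128$ on the bundle.*

*Proof.* The maximum principle gives $0\le h_+\le1$. In the left half, the current leaving a layer equals half the sum of $h_+$ strictly between that layer and its mirror image. It therefore lies in $[0,2\mu]$, and $h_+$ falls by at most $2\mu\cdot4R/\lambda\le1/2$.

It follows that $m_+\ge\mu/2$, and that the current in the neck is at least $\mu/2$. Across the neck, $h_+$ thus falls by at least $\mu R/(2\lambda)\ge1/128$. Comparison with the constant function $1$ gives $\Lambda_+\le4\mu$.

The function $h_-$ vanishes on the middle layer and lies in $[0,1]$ on the left half. The resistance bound and Cauchy–Schwarz give $\Lambda_-\ge2\lambda/(4R)\ge8\mu$. Now take the odd test function that is $1$ on the first tree, linear on the neck, and zero from there to the middle. It gives $\Lambda_-\le2(3R+\lambda/R)\le130\mu$.

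By summation by parts, the current of $h_-$ leaving the left junction is $(\Lambda_--R)/2\le65\mu\le5\lambda/R$. The current decreases along the left half. Hence $h_-$ is at most $5/R$ times the remaining resistance to the middle.

On the level of the second tree with $2^k$ nodes, this gives $h_-\le5(2^{-k}+s^{-2})$. On the bundle it gives $|h_-|\le5s^{-2}$. Therefore

$$m_-\le C\Big(R+\sum_{2^k\le s^3}2^k\big(4^{-k}+s^{-4}\big)+\mu s^{-4}\Big)\le CR .$$

The junctions alone contribute $R$ to $m_-$. ∎

### S1.2 A Slowly Decaying Solution

For $\beta\in\mathbb R^{\mathbb Z_{2K}}$, put $\beta_j^\pm=(\beta_j\pm\beta_{j+1})/2$. Let $u_\beta$ equal $\beta_j^+h_++\beta_j^-h_-$ on cell $j$. Define

$$(X\beta)_j=\tfrac14(\beta_{j-1}+2\beta_j+\beta_{j+1}),$$

$$M(x)=m_+x+m_-(1-x),\qquad \Lambda(x)=\Lambda_+x+\Lambda_-(1-x).$$

The quadratic forms of $X$ and $I-X$ are $\sum_j(\beta_j^+)^2$ and $\sum_j(\beta_j^-)^2$. Even and odd functions on a cell are orthogonal, both in norm and in energy. Hence

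$$\langle u_\alpha,u_\beta\rangle=\alpha^\top M(X)\beta,\qquad \langle u_\alpha,Hu_\beta\rangle=\alpha^\top\Lambda(X)\beta .$$

The function $Hu_\beta$ vanishes on $\mathcal U$. On junction $j$ we have

$$Hu_\beta=\tfrac1R\big(\Lambda(X)\beta\big)_j,\qquad Pu_\beta=\big(\Lambda(X)^{-1}M(X)\beta\big)_j. \tag{4}$$

The first formula follows from the energy identity. The second then follows from $\langle Hu_\alpha,Pu_\beta\rangle=\langle u_\alpha,u_\beta\rangle$.

**Lemma 2.** *Let $0\le\varepsilon\le s^{-8}$. There is $\eta\asymp s^{-2}$ such that, for every $K\ge2/\eta$, some labeling that is constant on each junction has the following properties.*

1. *The labels vanish outside junctions $-1,0,1$. If $\varepsilon=0$, they vanish outside junction $0$, where their value is $y_0\asymp s^{-2}$.*
2. *We have $\|f^*\|^2\asymp R/\eta$ and $J(f^*)\le C\varepsilon\|f^*\|^2$.*
3. *For $1\le j\le K-1-1/\eta$, both $f^*$ and $z^*$ have squared norm at least $cRe^{-2\eta j}$ on the bundle of cell $j$.*

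*Proof.* Let $\pi(x)=M(x)+(\varepsilon/R)\Lambda(x)^2$. On $[-1,0]$ we have $\Lambda\asymp\mu$, so the second term lies in $[0,CR]$. By Lemma 1,

$$R-4\mu x\le\pi(-x)\le CR-\mu x/2\qquad(0\le x\le1).$$

Since $s\ge s_0$, the polynomial $\pi$ has a root $-x_1$ with $x_1\asymp s^{-4}$. Define $\eta>0$ by $x_1=\sinh^2(\eta/2)$, and put

$$b_j=(-1)^j\,\frac{\cosh\big(\eta(K-|j|)\big)}{\cosh(\eta K)}\qquad(|j|\le K).$$

Let $\mathbf 1_0$ be the unit vector at index $0$. Direct substitution gives

$$(X+x_1I)b=\tau\mathbf 1_0,\qquad \tau=\tfrac12\sinh\eta\,\tanh(\eta K)\asymp\eta. \tag{5}$$

Choose

$$\beta=\frac{\Lambda(X)b}{\Lambda(-x_1)},\qquad y=\frac{\pi(X)b}{\Lambda(-x_1)} .$$

By (4), $Pu_\beta+\varepsilon Hu_\beta=y_j$ on junction $j$. Thus (1) holds, and $f^*=u_\beta$.

*Property 1.* The polynomial $\pi$ is $x+x_1$ times a polynomial of degree at most one. So (5) gives the support of $y$. When $\varepsilon=0$, it gives $y=(m_+-m_-)\tau\mathbf 1_0/\Lambda(-x_1)$.

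*Property 2.* By (5), $\beta=b+O(\eta)\mathbf 1_0$. Hence $|\beta_j^-|\asymp e^{-\eta|j|}$ and $|\beta_j^+|\le C\eta e^{-\eta|j|}$ for $-K\le j<K$. Since $m_+\eta^2\asymp m_-\asymp R$, summing over cells gives $\|f^*\|^2\asymp R/\eta$. Using (4) and $M(X)\succeq RI$, we also get

$$\ell(f^*)=\varepsilon^2\|Hf^*\|^2\le C\varepsilon^2\mu^2\|\beta\|^2/R\le C\varepsilon R\|\beta\|^2\le C\varepsilon\|f^*\|^2 .$$

*Property 3.* In the stated range of $j$,

$$|\beta_j^+|=\frac{\sinh(\eta/2)\,\sinh\big(\eta(K-j-\frac12)\big)}{\cosh(\eta K)}\ge c\,\eta e^{-\eta j}.$$

The even part of $f^*$ on cell $j$ is $\beta_j^+h_+$.

By (4) and (5), $z^*=\sigma b_i$ on every junction $i\ne0$, where $\sigma=M(-x_1)/\Lambda(-x_1)=O(s^{-4})$. The even part of $z^*$ on cell $j$ is therefore $\beta_j^+(w+\sigma h_+)$. Here $w$ vanishes on the two junctions and solves $Hw=h_+$ between them.

Between the junctions we have $H(1-h_+)=1$ and $h_+\ge1/2$. The maximum principle gives $w\ge(1-h_+)/2$, which is at least $1/256$ on the bundle. Both even parts thus have absolute value at least $c\eta e^{-\eta j}$ on the bundle. Adding the odd parts cannot decrease the norms there, and $\mu\eta^2\asymp R$. ∎

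### S1.3 Proof of Theorem 1

Let $s$ be the largest power of two not exceeding $\min\{(\lambda/16)^{1/4},\varepsilon^{-1/8}\}$. The hypotheses ensure that $s\ge s_0$. Let $R$ be the largest power of two with $16R^2s^4\le\lambda$. Then (2) holds and $Rs^3\asymp\xi$. Put

$$j_0=2+\lceil T/(2Rs)\rceil,\qquad K=j_0+2\lceil1/\eta\rceil, \tag{6}$$

and take the labels of Lemma 2. The number of nodes is at most $8K\mu\le Cs^3(T+Rs^3)$, as required.

Let $\mathcal S\subset\mathcal U$ be the union of the bundles of the cells $j_0\le j<j_0+\lceil1/\eta\rceil$. By Lemma 2, both $f^*$ and $z^*$ have squared norm on $\mathcal S$ at least

$$c\,(R/\eta)\,e^{-2\eta j_0}\ge c\,e^{-CT/\xi}\|f^*\|^2 .$$

Every node of $\mathcal S$ is more than $T$ hops from all nonzero labels. A $T$-round method therefore gives the same output on $\mathcal S$ for $y$ and $-y$, while $f^*$ and $z^*$ change sign.

The inequality $|a-b|^2+|a+b|^2\ge2|b|^2$ now proves the first bound in (a). It also proves (b), because $\|z^*\|\le\|f^*\|$. The second bound in (a) follows from $J(\hat f)-J(f^*)\ge\varepsilon\|\hat f-f^*\|^2$ and Property 2. ∎

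## S2 Technical Details Regarding the Upper Bound

Put $p_{ij}=\lambda a_{ij}/\kappa$. Since $H_{ii}\le\kappa$, we have $\sum_jp_{ij}\le1$. Write $(\Delta u)_i=\sum_jp_{ij}(u_i-u_j)$, so that $H=I+\kappa\Delta$.

Sums over $\mathcal E$ count each edge $\{i,j\}$ once, with $p=p_{ij}$ and $\nabla u=u_i-u_j$. We use

$$\langle\Delta u,v\rangle=\sum_{\mathcal E}p\,\nabla u\cdot\nabla v,\qquad \|\nabla u\|^2=\sum_{\mathcal E}p|\nabla u|^2,\qquad \|u\|_H^2=\|u\|^2+\kappa\|\nabla u\|^2 .$$

### S2.1 A Smoothed Distance on Every Graph

We need a version of the distance function whose Laplacian is small. Pointwise bounds of this kind are known under curvature assumptions (Güneysu, 2014; Bianchi & Setti, 2016). We ask only for bounds as quadratic forms, in the spirit of the cut-off inequalities of Andres & Barlow (2012). A logarithmic barrier then works on every graph.

**Lemma 3.** *Let $d$ be a real function with $|\nabla d|\le1$ on every edge. Let $r>0$, and put $N(u)=\|u\|+r\|\nabla u\|$. There is a function $\phi$ with $|\phi-d|<r$ such that, for all $u\in\mathbb R^{n\times q}$,*

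$$\sum_{\mathcal E}p\,(\nabla\phi)^2\big(|u_i|^2+|u_j|^2\big)\le8N(u)^2, \tag{7}$$

$$\sum_i(\Delta\phi)_i^2\,|u_i|^2\le8N(u)^2/r^2. \tag{8}$$

*Proof.* Replacing $u_i$ by $|u_i|$ does not increase $N(u)$, so assume that $u$ is scalar and nonnegative. Let $\psi\in(-r,r)^n$ minimize

$$\tfrac12\|\nabla(d+\psi)\|^2-\sum_i\log(r^2-\psi_i^2).$$

The minimum exists because this function tends to infinity at the boundary. Put $\phi=d+\psi$. Stationarity gives

$$\Delta\phi=-g,\qquad g=\frac1{r-\psi}-\frac1{r+\psi}.$$

*Proof of (7).* Since $g\psi\ge0$, we have $\sum_{\mathcal E}p\,\nabla\phi\,\nabla(\psi u^2)\le0$. On an edge, put $m=(u_i^2+u_j^2)/2$. Then

$$\nabla(\psi u^2)=m(\nabla\phi-\nabla d)+\tfrac12(\psi_i+\psi_j)\nabla(u^2),\qquad |\nabla(u^2)|\le2\sqrt m\,|\nabla u| .$$

Let $Y^2=\sum_{\mathcal E}p\,m(\nabla\phi)^2$. Cauchy–Schwarz gives $Y^2\le Y(\|u\|+2r\|\nabla u\|)$. So $Y\le2N(u)$, which is (7).

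*Proof of (8).* Fix a sign, and let $h=r\mp\psi>0$ and $v=u/h$. The ground state identity (see Keller & Pogorzelski, 2021), which can be checked by expansion, reads

$$\nabla h\,\nabla(uv)=(\nabla u)^2-h_ih_j(\nabla v)^2 .$$

Orient the edge so that $h_i\le h_j$. From $\nabla(uv)=h_iv_i\nabla v+v_j\nabla u$ we get

$$|\nabla(uv)|\le h_ih_j(\nabla v)^2+(\nabla u)^2+\tfrac14(v_i^2+v_j^2).$$

Now pair the equation $\pm g=\Delta(h\mp d)$ with $uv$. Using $|\nabla d|\le1$ and the last two displays, we obtain

$$\pm\sum_i\frac{g_iu_i^2}{h_i}\le2\|\nabla u\|^2+\frac14\sum_i\frac{u_i^2}{h_i^2}.$$

Adding the inequalities for the two signs gives

$$\sum_ig_i^2u_i^2\le4\|\nabla u\|^2+\frac14\sum_iu_i^2\Big[\frac1{(r-\psi_i)^2}+\frac1{(r+\psi_i)^2}\Big].$$

The smaller of the two numbers $1/(r\mp\psi_i)$ is at most $1/r$, and the larger is at most $|g_i|+1/r$. So the bracket is at most $2g_i^2+3/r^2$. Rearranging gives $\sum_ig_i^2u_i^2\le8\|\nabla u\|^2+\frac32\|u\|^2/r^2$, which implies (8). ∎

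### S2.2 The Decay Estimate

We apply the exponential weighting of Combes & Thomas (1973), with the function from Lemma 3 in the exponent.

**Lemma 4.** *Let $0\le\varepsilon\le1$, and let $\mathcal A$ be a nonempty set of nodes. Suppose that $f,z\in\mathbb R^{n\times q}$ satisfy*

$$(Hz)_i=f_i,\qquad z_i\cdot(Hf)_i\le-\varepsilon|(Hf)_i|^2\qquad\text{for all }i\notin\mathcal A. \tag{9}$$

*If $d_i$ is the distance from $i$ to $\mathcal A$, then*

$$\sum_ie^{d_i/(120\xi)}\big(|f_i|^2+|z_i|^2\big)\le100\,\kappa^2\max\{\|f\|,\|z\|\}^2 .$$

*Proof.* Set

$$s=\xi/\sqrt\kappa\ge1,\qquad r=\sqrt\kappa/s\ge1,\qquad c_0=1/240,\qquad \gamma=c_0/\xi .$$

Take $\phi$ from Lemma 3, and let $\omega=e^{\gamma\phi}$ act by multiplication. Define

$$F=\omega f,\qquad Z=\omega z,\qquad \tilde H=\omega H\omega^{-1}.$$

The off-diagonal entries of $\tilde H$ are $-\kappa p_{ij}e^{\theta}$, where $\theta=\gamma(\phi_i-\phi_j)$. On edges, $|\theta|\le\gamma(1+2r)\le1$. Hence both $\cosh\theta-1$ and $|\sinh\theta-\theta|$ are at most $\theta^2$. By (7),

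$$Q(U):=\kappa\sum_{\mathcal E}p\,\theta^2\big(|U_i|^2+|U_j|^2\big)\le8c_0^2N(U)^2/s^2. \tag{10}$$

We will bound the weighted energy

$$E=\|F\|^2+\|\tilde HZ\|^2+\varepsilon\|\tilde HF\|^2=\sum_i\omega_i^2\rho_i,$$

where $\rho_i=|f_i|^2+|(Hz)_i|^2+\varepsilon|(Hf)_i|^2$.

*Step 1: the symmetric part of $\tilde H$.* For every $U$ we have $N(U)\le\|U\|+\|U\|_H/s\le2\|U\|_H$. By (10),

$$\|U\|_H^2-\langle U,\tilde HU\rangle=2\kappa\sum_{\mathcal E}p(\cosh\theta-1)\,U_i\cdot U_j\le Q(U)\le\tfrac12\|U\|_H^2 .$$

Thus $\|U\|_H^2\le2\|U\|\,\|\tilde HU\|$.

Taking $U=Z$ gives $\|Z\|_H\le2\sqrt E$. Taking $U=F$ gives $\|F\|_H^2\le\varepsilon^{-1/2}E$ when $\varepsilon>0$. We also have $\|F\|_H^2\le\kappa E$, so in all cases $\|F\|_H^2\le s^4E$. Consequently

$$N(Z)\le4\sqrt E,\qquad \|\nabla Z\|\le2\sqrt{E/\kappa},\qquad N(F)\le2s\sqrt E. \tag{11}$$

*Step 2: the antisymmetric part of $\tilde H$.* Consider

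$$W=\langle F,\tilde HZ\rangle-\langle Z,\tilde HF\rangle=-2\kappa\sum_{\mathcal E}p\,\sinh\theta\,\big(F_i\cdot Z_j-F_j\cdot Z_i\big).$$

By Cauchy–Schwarz, replacing $\sinh\theta$ by $\theta=\gamma\nabla\phi$ changes $W/2$ by at most $\sqrt{Q(F)Q(Z)}$. Write $F\cdot Z$ for the nodewise inner product. Then

$$F_i\cdot Z_j-F_j\cdot Z_i=\nabla(F\cdot Z)-(F_i+F_j)\cdot\nabla Z .$$

Summing the first term by parts gives

$$\frac{|W|}2\le\kappa\gamma\,|\langle\Delta\phi,F\cdot Z\rangle|+\kappa\gamma\sum_{\mathcal E}p\,|\nabla\phi|\,|F_i+F_j|\,|\nabla Z|+\sqrt{Q(F)Q(Z)} .$$

Apply (8) to $Z$ in the first term, (7) to $F$ in the second, and (10) in the third. Together with (11), this yields

$$\frac{|W|}2\le\kappa\gamma\Big(\frac{3\|F\|N(Z)}r+4N(F)\|\nabla Z\|\Big)+\frac{8c_0^2}{s^2}N(F)N(Z)\le\big(12c_0+16c_0+64c_0^2\big)E .$$

Hence $|W|\le E/4$.

*Step 3: using (9).* We can also write

$$W=\sum_i\omega_i^2\big[f_i\cdot(Hz)_i-z_i\cdot(Hf)_i\big].$$

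Outside $\mathcal A$, the bracket is at least $\rho_i/2$ by (9). On $\mathcal A$, it is at least $-\rho_i/2-|z_i||(Hf)_i|$. Combining this with Step 2 gives

$$\frac E4\le\sum_{i\in\mathcal A}\omega_i^2\big(\rho_i+|z_i||(Hf)_i|\big)\le4e^{2\gamma r}\kappa^2\max\{\|f\|,\|z\|\}^2 .$$

The sum in the statement is at most $e^{2\gamma r}(\|F\|^2+\|Z\|^2)\le5e^{2\gamma r}E$. Finally, $\gamma r\le c_0$ and $80e^{4c_0}\le100$. ∎

### S2.3 Proof of Theorem 2

Suppose that two pairs satisfy (1) at a node $i$, with the same label if $i\in\mathcal L$. We claim that their difference $(f,z)$ satisfies (9) at $i$. The equation is clear. For the inequality there are three cases.

- If $i\in\mathcal U$, then $(Hf)_i=0$.
- If $i\in\mathcal L$ and $\varepsilon=0$, then $z_i=0$.
- Otherwise, the two loss gradients differ by $g=-2\varepsilon(Hf)_i$. A convex function with 2-Lipschitz gradient satisfies the cocoercivity inequality $g\cdot z_i\ge|g|^2/2$, which is the inequality in (9).

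Next, $\|z^*\|\le\|f^*\|\le G$. For $G^2=J(0)/\varepsilon$, this follows from $J(f^*)\le J(0)$. For $G=\kappa\|y\|$, compare $f^*$ with the interpolant $Hy$, where $y$ is extended by zero. The same bounds hold on any induced subgraph, because passing to it increases neither $J(0)$ nor $\|H\|_2$.

Fix $v$, and let $\mathcal A$ be the set of nodes at distance at least $T$ from $v$. If $\mathcal A$ is empty, the ball method is exact at $v$. Otherwise, extend the solution on the ball by zero. Every node outside $\mathcal A$ has all its neighbors in the ball, so the extension satisfies (1) there.

The difference between this extension and $(f^*,z^*)$ therefore satisfies (9), with both norms at most $2G$. Lemma 4 gives (3). The statement about changed labels follows by applying Lemma 4 to the difference of the two solutions. ∎

### S2.4 Proof of Corollary 1

By (1), $\|y\|\le2\kappa\|f^*\|$. Summing (3) over the nodes gives

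$$\|\hat f-f^*\|^2\le1600\,n\kappa^6e^{-T/(120\xi)}\|f^*\|^2 .$$

This proves the upper bounds.

For the lower bound, apply Theorem 1 with $\lambda=(\kappa-1)/6$ and $T=\lfloor c'\xi\log(1/\delta)\rfloor$, where $c'$ is a small constant. The necklace has $\kappa/2\le\|H\|_2\le\kappa$. It has at most $C\kappa^{3/2}\log(1/\delta)\le\delta^{-2}$ nodes, and every $T$-round method has relative error greater than $\delta$ on one of its two labelings. ∎

## S3 Proof of Theorem 3

**Part (a).** Put

$$\varepsilon=\big(1200\sqrt\kappa\,\log(2n\kappa)/T\big)^8 .$$

Since $T\le\kappa^{3/4}$, we have $\varepsilon\ge\kappa^{-2}$. If $\varepsilon>1$, output zero, whose loss is $\|y\|^2\le\|f^*\|^2$.

Otherwise, run the ball method with ridge $\varepsilon$. Then $T/(120\xi)=10\log(2n\kappa)$. The gradient of $J$ is 4-Lipschitz, so summing (3) gives

$$J(\hat f)-\min J\le800\,n\kappa^4(2n\kappa)^{-10}\|y\|^2\le\varepsilon\|f^*\|^2 .$$

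Since $f^*$ interpolates, $\min J\le\varepsilon\|f^*\|^2$. Thus $\ell(\hat f)+\varepsilon\|\hat f\|^2\le2\varepsilon\|f^*\|^2$, which gives both claims.

**Part (b).** Let $C_1\ge s_0$ be a large absolute constant, to be fixed below. Let $s$ be the smallest power of two with $s\ge C_1B^2T/\sqrt\lambda$. Then $s\ge s_0$. Also $16s^4\le\lambda$, provided that $c_B\le1/(4C_1B^2)$.

Choose $R$ as in Section S1.3, and choose $j_0$ and $K$ by (6). Take the labels of Lemma 2 with $\varepsilon=0$, so that $\|f^*\|^2\asymp Rs^2$. Since $R\ge\sqrt\lambda/(8s^2)$,

$$j_0\le3+\frac{4Ts}{\sqrt\lambda}\le\frac{7s^2}{C_1B^2}. \tag{12}$$

Suppose that the outputs for both $y$ and $-y$ have norm at most $B\|f^*\|$. Put

$$f=\tfrac12\big(\hat f(y)-\hat f(-y)\big).$$

Then $\|f\|\le B\|f^*\|$, and $f$ is supported strictly between junctions $-j_0$ and $j_0$. By convexity, its loss for $y$ is at most the larger of the method's two losses.

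Let $\alpha_j=(-1)^j$ for $|j|\le j_0$ and $\alpha_j=0$ otherwise. Put $u=u_\alpha$, and regard $y$ as a function on the nodes that vanishes on $\mathcal U$. Then

$$\langle Hu,y\rangle=\langle Hu,\,y-Pf\rangle+\langle u,f\rangle .$$

We estimate the three terms in turn.

- Since $(X\alpha)_0=0$, formula (4) shows that the left side equals $\Lambda_-y_0\ge cRs^2$.
- The function $Hu$ is supported on $\mathcal L$, and $\|Hu\|^2\le CRs^8j_0$ by (4).
- On each cell that meets the support of $f$, we have $u=\pm h_-$. So the squared norm of $u$ on that support is at most $CRj_0$.

Cauchy–Schwarz now gives

$$cRs^2\le C\sqrt{Rj_0}\,\Big(s^4\sqrt{\ell(f)}+Bs\sqrt R\Big),$$

with constants that do not depend on $C_1$.

By (12), the second term on the right is at most $CRs^2/\sqrt{C_1}$. Fix $C_1$ so that this is at most half the left side. Using (12) once more, we obtain

$$\ell(f)\ge cRs^{-6}\ge c\,s^{-8}\|f^*\|^2 .$$

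Since $s\le2C_1B^2T/\sqrt\lambda$ and $\kappa\asymp\lambda$, this proves the claim. ∎
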